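# A Short Proof that Factor Graphs Are Learnable in Polynomial Time & Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Abbeel, Koller and Ng that factor graphs of bounded factor size and bounded connectivity can be learned in polynomial time from polynomially many samples, whether or not the structure is given. The proof rests on two identities. A telescoping sum reduces the problem to estimating one table of odds per variable. An identity for the empirical distribution then shows that any set of variables which predicts the sample as well as the true Markov blanket yields an accurate table. The only outside result used is the Chernoff bound. The assumptions and the error criterion are unchanged, and the time and sample bounds are at least as good as the original ones. For structure learning, the dependence on the accuracy $\epsilon$ improves from $\epsilon^{-4}$ to $\epsilon^{-2}$.

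## 1 Introduction

A factor graph describes a distribution over many variables as a product of small tables. Fitting such a model by maximum likelihood involves its normalizing constant, which is hard to compute in general. Abbeel, Koller and Ng (2005; 2006), henceforth AKN, showed that efficient learning is nevertheless possible. If the data come from a model with $J$ factors, each with a bounded scope and a bounded Markov blanket, then polynomial time and polynomially many samples suffice to reach symmetrized KL-divergence $J\epsilon$. No lower bound on the strength of the interactions is assumed.

Their proof extends the Hammersley-Clifford parameterization to factor graphs and localizes each canonical factor to its own Markov blanket. It then shows that empirical entropies approximate true entropies, and that a set of nearly minimal true conditional entropy is an approximate blanket. Finally it estimates all candidate factors from these blankets and thresholds them.

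In this paper we replace both the algebraic and the statistical half of that argument. For the first, we change the variables one at a time from a default assignment to an arbitrary one, as in Brook (1964) and Lowd (2012). This gives one table per variable, and the errors of the tables add. For the second, we never estimate an entropy. We compare the selected blanket with the true one inside the empirical distribution, which directly bounds the error in the log-probabilities that the algorithm outputs.

Sections 2–4.2 prove the guarantees for parameter estimation and structure learning, which are Theorems 3, 4, 11 and 12 of AKN (2005). The factors returned there have bounded size but may be larger than the true ones. Section 4.3 adds a short post-processing step that puts every returned factor inside a true scope, as AKN's algorithms do. Section 5.1 compares the bounds and shows that our main lemma also applies to AKN's own algorithm.

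## 2 Preliminaries

### 2.1 Factor Graph Distributions

Let $X_1,\dots,X_n$ have finite domains. We identify variables with their indices, and write $x_U$ and $x_{-U}$ for the restrictions of an assignment $x$ to a set $U$ and to its complement. The data are $m$ IID samples from

$$P(x)\propto\prod_{j=1}^J f_j(x_{C_j}),$$

where the *factors* $f_j$ are positive and the sets $C_j$ are their *scopes*. The *Markov blanket* $\mathrm{MB}(D)$ consists of the variables outside $D$ that share a scope with a member of $D$. Table 1 lists the remaining notation. We take $0<\delta<1$ and $0<\epsilon\le1$; larger $\epsilon$ is treated in Section 5.1.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $k$, $b$ | upper bounds on the sizes of the sets $C_j$ and $\mathrm{MB}(C_j)$ |
| $s$ | $k+b$ |
| $v$ | the largest domain size, $v\ge 2$ |
| $\gamma$ | $\min_{i,x}P(x_i\mid x_{-i})$, so that $\gamma\le 1/v$ |
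| $N_i$ | $\mathrm{MB}(\{i\})$ |
| $\hat P$, $\hat E$ | the empirical distribution and its expectation |
| $d(P,Q)$ | $\mathrm{KL}(P\Vert Q)+\mathrm{KL}(Q\Vert P)$ |
| $\Vert g\Vert$ | $\max_x\lvert g(x)\rvert$ |

Call a variable *active* if it lies in some scope. At most $kJ$ variables are active. Also $|N_i|\le s-1$ for every $i$, because $i\in C_j$ implies $\{i\}\cup N_i\subseteq C_j\cup\mathrm{MB}(C_j)$.

We need two standard facts:

$$P(x_D\mid x_U)=P(x_D\mid x_{-D})\quad\text{if }\mathrm{MB}(D)\subseteq U\text{ and }U\cap D=\emptyset, \tag{1}$$

$$P(x_U)\ge\gamma^{|U|}\quad\text{for every }U. \tag{2}$$

In (1), the left side is an average of the right side over the variables outside $D\cup U$. The right side does not depend on them, since the factors that miss $D$ cancel. For (2), apply the chain rule: each term is an average of conditionals $P(x_i\mid x_{-i})\ge\gamma$.

### 2.2 The Telescoping Parameterization

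Label one value of each variable $0$. Let $x^{i\to0}$ be $x$ with its $i$th entry set to $0$, and let $x^{[i]}=(x_1,\dots,x_i,0,\dots,0)$. The *log-odds* of variable $i$ are

$$\ell_i(x)=\log\frac{P(x)}{P(x^{i\to0})}=\log\frac{P(x_i\mid x_{-i})}{P(X_i=0\mid x_{-i})}.$$

They vanish when $i$ is inactive. Given any estimates $\hat\ell_1,\dots,\hat\ell_n$ of these functions, define

$$\tilde P(x)\propto\prod_{i=1}^n\exp\hat\ell_i(x^{[i]}). \tag{3}$$

**Proposition 1.** *We have $d(P,\tilde P)\le2\sum_i\|\hat\ell_i-\ell_i\|$.*

*Proof.* For any distribution $Q\propto Pe^{g}$, the normalizing constant cancels between the two divergences, so

$$d(P,Q)=E_Q\,g-E_P\,g\le2\|g\|. \tag{4}$$

The sum $\sum_i\ell_i(x^{[i]})$ telescopes to $\log P(x)-\log P(0,\dots,0)$. Hence (4) applies to $\tilde P$ with $g(x)=\sum_i(\hat\ell_i-\ell_i)(x^{[i]})$. □

The estimates need not be consistent with one another, so each variable can be treated separately.

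## 3 Parameter Estimation

### 3.1 Empirical Log-Odds

For a set $S$ not containing $i$, let

$$\hat\ell_{i\mid S}(x)=\log\frac{\hat P(x_i,x_S)}{\hat P(X_i=0,\,x_S)}, \tag{5}$$

with value $0$ if either count is zero. By (1), the same formula with $P$ in place of $\hat P$ and $S=N_i$ gives $\ell_i$. We therefore want counts with small relative error. Call an event $A$ *$\eta$-accurate* if $|\log\hat P(A)-\log P(A)|\le\eta$.

**Lemma 2.** *Let $0<\eta\le1/4$, and fix at most $M$ events, each of probability at least $\lambda$. If $m\ge\frac{3}{\lambda\eta^2}\log\frac{2M}{\delta}$, then with probability at least $1-\delta$ all of them are $\eta$-accurate.*

*Proof.* The Chernoff bounds (Mitzenmacher & Upfal, 2005, Ch. 4) state that, for $0<t<1$, the frequency $\hat p$ of an event of probability $p$ satisfies

$$\Pr[\hat p\ge(1+t)p]\le e^{-mpt^2/3},\qquad\Pr[\hat p\le(1-t)p]\le e^{-mpt^2/2}.$$

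Since $e^\eta\ge1+\eta$ and $e^{-\eta}\le1-7\eta/8$, each event fails to be accurate with probability at most $2e^{-m\lambda\eta^2/3}\le\delta/M$. □

### 3.2 Parameter Estimation Algorithm

The algorithm Odds-Parameter-Learn receives the scopes and the samples.

- Set $\hat\ell_i=\hat\ell_{i\mid N_i}$ for active $i$, and $\hat\ell_i=0$ otherwise.
- Return the factor graph (3).

Like AKN, we charge unit cost for operations on numbers and leave the output unnormalized.

**Theorem 3** (Parameter learning: computational complexity). *Odds-Parameter-Learn runs in time $O(kJs(m+v^s))$.*

*Proof.* It fills at most $kJ$ tables over at most $s$ variables, with one pass through the data for each. □

### 3.3 Sample Complexity

**Theorem 4** (Parameter learning: sample complexity). *The output of Odds-Parameter-Learn satisfies $d(P,\tilde P)\le J\epsilon$ with probability at least $1-\delta$ whenever*

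$$m\ge\frac{48k^2}{\gamma^{s}\epsilon^2}\log\frac{2kJv^s}{\delta}. \tag{6}$$

*Proof.* Apply Lemma 2 with $\eta=\epsilon/(4k)$ to the assignments of the sets $\{i\}\cup N_i$ with $i$ active. There are at most $kJv^s$ of them, and each has probability at least $\gamma^s$ by (2). When all are accurate, (5) gives $\|\hat\ell_i-\ell_i\|\le2\eta$ for active $i$. Proposition 1 then gives $d(P,\tilde P)\le2\cdot kJ\cdot2\eta=J\epsilon$. □

## 4 Structure Learning

When the scopes are unknown, we need a substitute for $N_i$. Following AKN, we select it by the empirical conditional entropy $\hat H(D\mid S)=-\hat E\log\hat P(X_D\mid X_S)$.

### 4.1 Identifying Markov Blankets

The selected set may omit true neighbors and include false ones, so we compare both it and the true blanket with their union. Enlarging the true blanket to the union hardly changes the fit. The selected set fits at least as well, so enlarging it gains no more. That gain is a sum of nonnegative terms, one for each assignment, and so every term is small.

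Our algorithm needs only the case $D=\{i\}$ of the following lemma.

**Lemma 5.** *Let $0<\beta\le1$ and $\eta=\beta\gamma^{r/2}/10$, and suppose that every assignment to at most $r$ variables is $\eta$-accurate. Let $N=\mathrm{MB}(D)$, and let $S$ be disjoint from $D$ with $|D\cup S\cup N|\le r$. If $\hat H(D\mid S)\le\hat H(D\mid N)$, then for all $x$,*

$$\bigl|\log\hat P(x_D\mid x_S)-\log P(x_D\mid x_{-D})\bigr|\le\beta.$$

*Proof.* Put $U=S\cup N$. By accuracy and (2), every assignment to $D\cup U$ has empirical probability at least $e^{-\eta}\gamma^r\ge\frac34\gamma^r$. For $T\in\{S,N\}$ define

$$t_T(x)=\log\hat P(x_D\mid x_T)-\log\hat P(x_D\mid x_U).$$

By accuracy and (1), both $\log\hat P(x_D\mid x_N)$ and $\log\hat P(x_D\mid x_U)$ are within $2\eta$ of $\log P(x_D\mid x_{-D})$. In particular $\|t_N\|\le4\eta$. As $2\eta\le0.2\beta$, it remains to prove $\|t_S\|\le0.8\beta$.

Let $\psi(t)=e^t-1-t$. Then $\psi(t)\le t^2$ for $|t|\le1$, and $\psi(t)\ge\frac13\min(t^2,1)$ for all $t$.[1] Since $\hat E\,e^{t_T}=\sum_{x_U,x_D}\hat P(x_U)\hat P(x_D\mid x_T)=1$, we have the identity

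$$\hat E\,\psi(t_T)=-\hat E\,t_T=\hat H(D\mid T)-\hat H(D\mid U). \tag{7}$$

The hypothesis on $S$ thus says that $\hat E\psi(t_S)\le\hat E\psi(t_N)$. Keeping a single term of the first expectation gives, for every $x$,

$$\tfrac34\gamma^r\cdot\tfrac13\min\bigl(t_S(x)^2,1\bigr)\le\hat E\psi(t_S)\le\hat E\psi(t_N)\le16\eta^2.$$

Therefore $\min(t_S(x)^2,1)\le64\eta^2\gamma^{-r}=(0.8\beta)^2<1$, and $|t_S(x)|\le0.8\beta$. □

---

[1] On $[-1,1]$, the ratio $\psi(t)/t^2=\int_0^1(1-u)e^{ut}\,du$ increases from $1/e$ to $e-2$. On each half-line, $\psi$ increases with $|t|$.

### 4.2 Structure Learning Algorithm

The algorithm Odds-Structure-Learn receives the samples and $k,b,\epsilon$. It does not need $\gamma$ or $J$.

- For each $i$, let $S_i$ minimize $\hat H(\{i\}\mid S)$ over the sets $S\not\ni i$ with $|S|\le s-1$.
- Set $\hat\ell_i=\hat\ell_{i\mid S_i}$ if $\|\hat\ell_{i\mid S_i}\|>\epsilon/(4k)$, and $\hat\ell_i=0$ otherwise.
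- Return the factor graph (3).

The test in the second step serves only to remove inactive variables.

**Theorem 6** (Structure learning: computational complexity). *Odds-Structure-Learn runs in time $O(sn^s(m+v^s))$.*

*Proof.* There are at most $n^s$ pairs $(i,S)$, and each needs one table of counts over at most $s$ variables. □

**Theorem 7** (Structure learning: sample complexity). *The output of Odds-Structure-Learn satisfies $d(P,\tilde P)\le J\epsilon$ with probability at least $1-\delta$ whenever*

$$m\ge\frac{19200\,k^2}{\gamma^{4s-2}\epsilon^2}\log\frac{2(nv)^{2s-1}}{\delta}. \tag{8}$$

*Proof.* Take $r=2s-1$, $\beta=\epsilon/(8k)$ and $\eta=\beta\gamma^{r/2}/10$. There are at most $(nv)^r$ assignments to nonempty sets of at most $r$ variables, each of probability at least $\gamma^r$. By Lemma 2, all are $\eta$-accurate with probability at least $1-\delta$.

Assume this event. Since $N_i$ is a candidate in the first step, Lemma 5 applies to $D=\{i\}$ and $S=S_i$. Using it at $x$ and at $x^{i\to0}$ gives

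$$\|\hat\ell_{i\mid S_i}-\ell_i\|\le2\beta.$$

The threshold in the second step is $2\beta$. So the error $\|\hat\ell_i-\ell_i\|$ is zero for inactive $i$ and at most $4\beta$ for active $i$. Proposition 1 gives $d(P,\tilde P)\le2\cdot kJ\cdot4\beta=J\epsilon$. □

This completes the proof of the main theorem. It covers positive Markov networks of bounded degree and positive Bayesian networks of bounded in-degree and out-degree, since both have bounded $k$ and $b$.

### 4.3 Returning Factors on the True Scopes

The factors in (3) involve up to $s$ variables. To obtain smaller ones, we can split the same tables by inclusion-exclusion, as in the canonical parameterization. No further probabilistic argument is needed.

Define commuting projections by $(R_iF)(x)=F(x^{i\to0})$, and put

$$\Pi_D=\prod_{i\in D}(I-R_i)\prod_{i\notin D}R_i.$$

Then $\sum_D\Pi_D=I$, and $\Pi_DF$ depends only on $x_D$. For nonempty $D$ let $\hat h_D=\Pi_D\hat\ell_{i\mid S_i}$, where $i=\max D$, and where $S_i=N_i$ if the scopes are known. In place of (3), return $\tilde P\propto\prod_D\exp\hat h_D$, with the product taken over the following nonempty sets.

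- *Known scopes:* the sets $D$ contained in a scope. Here put $\alpha=\epsilon/3^k$.
- *Unknown scopes:* the sets with $|D|\le k$ and $\|\hat h_D\|>2^{|D|-1}\alpha$, where $\alpha=\epsilon/(2\cdot3^k)$.

Each entry of $\hat h_D$ takes at most $2^{|D|}$ lookups. The additional time is thus $O(k3^kJv^k)$ and $O(k2^kn^kv^k)$, respectively.

**Theorem 8** (Factors on the true scopes). *With this output, Theorems 4 and 7 hold with $k^2$ replaced by $9^k/4$. On the same event, every returned scope is contained in some $C_j$.*

*Proof.* Use $\eta=\alpha/2$ in the proof of Theorem 4, or $\beta=\alpha/2$ in that of Theorem 7. At the stated sample sizes, this gives $\|\hat\ell_{i\mid S_i}-\ell_i\|\le\alpha$ for all the tables used.

Let $h_D=\Pi_D\log P$, so that $\log P=\sum_Dh_D$ and $h_\emptyset$ is constant. The operator $I-R_i$ kills every function that ignores $x_i$. Hence $h_D=0$ for each nonempty $D$ contained in no scope.

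For $i\in D$ we have $h_D=\Pi_D\ell_i$, because $\ell_i=(I-R_i)\log P$. Since $\hat\ell_{i\mid S_i}-\ell_i$ vanishes at $x_i=0$, each value of $\hat h_D-h_D$ is a signed sum of $2^{|D|-1}$ of its values. Thus $\|\hat h_D-h_D\|\le2^{|D|-1}\alpha$.

Over the subsets of all scopes, these bounds sum to at most $3^kJ\alpha/2$. With unknown scopes, the threshold removes every other set and at most doubles each bound. In both cases the total is at most $J\epsilon/2$, and (4) finishes the proof. □

## 5 Related Work

### 5.1 The Original Analysis

**Bounds.** Let $L_1$ and $L_2$ be the logarithms in (6) and (8). The sample sizes required in Theorems 4 and 12 of AKN (2005), the second of which presumes $b\ge1$, are the left sides of

$$\Bigl(1+\frac{\epsilon}{2^{2k+2}}\Bigr)^2\frac{2^{4k+3}}{\gamma^s\epsilon^2}\log\frac{2^{k+2}Jv^s}{\delta}\ \ge\ \frac{8\cdot16^k}{\gamma^s\epsilon^2}L_1, \tag{9}$$

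$$\Bigl(1+\frac{\epsilon\gamma^s}{2^{2k+3}}\Bigr)^2\frac{v^{2s}2^{8k+19}}{\gamma^{6s}\epsilon^4}\log\frac{8kb(nv)^s}{\delta}\ \ge\ \frac{4096\cdot16^kv^{2s}}{\gamma^{4s}\epsilon^2}L_2. \tag{10}$$

Our requirements are smaller, including those of Theorem 8, because

$$48k^2\le12\cdot9^k\le8\cdot16^k,\qquad19200k^2\le4800\cdot9^k\le4096\cdot16^k.$$

Their running times are $O(2^kJsm+4^kJv^k)$ and $O(kbn^s(sm+v^s)+k2^kn^kv^k)$. Ours lie within these, with or without post-processing, since the sample bounds imply $m\ge\gamma^{-s}\ge v^s$. The range $\epsilon>1$ can also be matched.[2]

**Their algorithm.** For every nonempty $D$ with $|D|\le k$, AKN minimize $\hat H(D\mid S)$ over $|S|\le b$. They form the log-factor $\Pi_D\log\hat P(x_D\mid x_S)$ and zero its entries of magnitude at most $\epsilon/2^{k+2}$.

Suppose that $b$ bounds $|\mathrm{MB}(D)|$ for all these sets $D$. Take $r=2s-1$ and $\beta=\epsilon/2^{2k+2}$ in Lemma 5. By Lemma 2, this needs $4800\cdot16^k\gamma^{2-4s}\epsilon^{-2}L_2$ samples, fewer than (10). Since $\Pi_D\log P(x_D\mid x_{-D})=h_D$, each entry has error at most $2^k\beta$, which is their threshold. Only subsets of true scopes survive, and (4) gives $d(P,\tilde P)\le2\cdot2^kJ\cdot2^{k+1}\beta=J\epsilon$.

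Their algorithm does need more than the bound $b=\max_j|\mathrm{MB}(C_j)|$ of their Table 1. Take a chain of three binary variables whose two factors equal $2$ on agreement and $1$ otherwise, so that $b=1$. The middle variable is conditioned on only one neighbor, and its estimated odds tend to $1/2$ instead of $1/4$. Theorems 7 and 8 hold under either reading of $b$.

---

[2] Let $\epsilon>1$, and give the learner $\epsilon$ and $\delta$.

*Structure.* Write $m_0(\gamma)$ for the right side of (10), and suppose $m\ge m_0(\gamma)$. If $m<m_0(k/\epsilon)$, then $\gamma>k/\epsilon$. Return the uniform distribution, whose error is at most $2kJ\log(1/\gamma)\le kJ/\gamma\le J\epsilon$ by Proposition 1. Otherwise $m\ge m_0(\min(\gamma,k/\epsilon))\ge4096\cdot16^k\gamma^{2-4s}L_2$, using $v^s\ge k$. This suffices to run our algorithm with accuracy $1$.

*Parameters.* Replace each frequency $\hat p$ by $\max(\hat p,\lambda)$, where $\lambda=3L_1/(m\eta^2)\le\gamma^s$. The sharp Chernoff bound for a deviation beyond $up$ is $\exp(-mp(u\log u-u+1))$. An underestimate by more than a factor $e^\eta$ now requires $p>e^\eta\lambda$. Taking $u=e^{\pm\eta}$ therefore bounds each tail by $e^{-m\lambda\eta^2/2}$ for every $\eta>0$, and the proofs go through. The version in Section 4.3 needs only $v^k$ counts for each pair $i\in C_j$, so it meets AKN's time bound even if $m<v^s$.

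### 5.2 Other Work on Markov Networks

The telescoping identity is due to Brook (1964); see also Besag (1974). Lowd (2012) uses formula (3) to turn learned conditionals into a Markov network. He shows that it is exact for consistent conditionals and evaluates it experimentally otherwise. Roy et al. (2009) compute canonical factors from blankets of single variables. Section 4.3 combines that idea with AKN's thresholding, and inequality (4) plays the role of a lemma in AKN's proof. Bradley and Guestrin (2012) give PAC bounds for parameter learning by composite likelihood and relate AKN's estimator to pseudo-likelihood.

Neighborhood selection for single variables is studied by Csiszár and Talata (2006), Netrapalli et al. (2010), and Lerasle and Takahashi (2011). Bresler et al. (2008) use the simultaneous accuracy of all small marginals and condition on the union of a candidate and the true neighborhood, as we do. They recover the graph under non-degeneracy conditions, which the present theorem does not allow. Writing a divergence as a sum of nonnegative terms, as in (7), is a standard device; Bhattacharyya et al. (2021) use it to obtain fast rates for the Chow-Liu algorithm.

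Klivans and Meka (2017), Hamilton et al. (2017) and Vuffray et al. (2020) achieve running time $n^{O(k)}$ in their respective settings, which is better than exhaustive search when $b$ is large. Their analyses use multiplicative weights, lower bounds on mutual information, and interaction screening. Klivans and Meka also use lower bounds on conditional probabilities to pass from average to worst-case error.

Our contribution is Lemma 5 and the observation that, together with Brook's identity, it proves AKN's theorem.

## 6 Discussion

We have derived the polynomial learnability of bounded factor graphs from a telescoping sum, a Chernoff bound and identity (7). After the counts are known to be accurate, the argument is deterministic. It also explains the improved rate: a relative error $\eta$ in the counts moves an individual entropy by order $\eta$, but the difference of entropies in (7) is only of order $\eta^2$.

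We have not reproved AKN's supplementary results on misspecified models and on sample sizes independent of $n$ (their Theorems 5–7 and 13). Our structure learner, like theirs, searches exhaustively, and we have not optimized its constants.
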